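# Testing additivity without extrapolation: a dimension-free four-point inequality for well-conditioned log-concave designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marginal integration evaluates a regression function at cross combinations of the covariates, and under strong correlation these lie where there are no data. We show that additivity can be checked with cross combinations that follow the design distribution exactly. Suppose that the design density is known and that the Hessian of its negative logarithm lies between two positive multiples of the identity, with ratio $\kappa$. We construct a random rectangle whose four corners all have this density. For any square integrable function, one quarter of the mean squared alternating sum over the corners lies between $M^2/(134\kappa^2)$ and $M^2$, where $M$ is the $L^2$ distance from the additive functions. Neither the dimension nor any smoothness of the function enters.

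For observed covariates and responses with bounded conditional second moment, this gives a test whose level holds for every independently fitted pre-smoother. If the covariates can be chosen, the errors are sub-Gaussian and the non-additive part is bounded, deviations of order $\kappa n^{-1/2}$ are detected up to logarithms. In that setting precise hypotheses can also be tested with a sample size free of the dimension, though exponential in $\kappa$. Finally, we prove that any test which stays in the bulk of the design needs, in the worst case, a number of observations growing like a power of $\kappa$.

AMS Subject Classification: 62G10, 62K99, 60E15
Keywords: additive models, marginal integration, test of additivity, precise hypotheses, log-concave design.

# 1 Introduction

Additive models are a standard way to keep nonparametric regression interpretable and to avoid the curse of dimensionality (Stone 1985). Two approaches dominate their analysis. Backfitting aims at the orthogonal projection of the regression function onto the additive functions (Mammen, Linton and Nielsen 1999). Marginal integration averages a pre-smoother over cross combinations, that is, over points assembled from the coordinates of different observations (Tjøstheim and Auestad 1994, Linton and Nielsen 1995). The first approach uses only the region where the covariates live, but it is implicit. The second is explicit, but it extrapolates.

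Dette, von Lieres und Wilkau and Sperlich (2001) documented what this means for tests of additivity. With three strongly correlated normal covariates, tests based on classical marginal integration rejected a true hypothesis in up to 92% of the runs at nominal level 5%. Tests based on an internalized pre-smoother were mostly far too conservative. These authors identified cross combinations in empty areas as a weakness of the classical estimator. They also advocated precise hypotheses (Berger and Delampady 1987), which ask whether the distance from additivity is small. This leads to the question studied here: can the distance that backfitting minimizes be measured directly by a few cross combinations, none of which extrapolates?

For independent covariates the answer is classical. The alternating sum over the corners of a random rectangle isolates the interactions in the Hoeffding decomposition, see Hooker (2004), Liu and Owen (2006) and Bogdanov and Wang (2020), and Dinur and Golubev (2019) for a Boolean relative. With dependent covariates, methods that use such rectangles or grids (Friedman and Popescu 2008, Mentch and Hooker 2017) meet the extrapolation problem discussed by Hooker, Mentch and Zhou (2021). Apley and Zhu (2020) avoid it by taking local differences, with the aim of displaying effects. The generalized functional ANOVA (Hooker 2007) works with the right distance but requires solving a projection problem.

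Bounds that are free of the dimension are known for the components of a function that is already additive. Guo and Zhang (2022) obtain them for normal copulas, and Ferrere, Gamboa and Loubes (2026) for densities bounded above and below uniformly in the dimension. To our knowledge, no dimension-free bound of the distance from additivity by a non-extrapolating four-point contrast was known, even for correlated normal covariates.

We prove such a bound for all strongly log-concave designs with bounded log-density Hessian. Several known ideas are combined.

- The rectangle is drawn by the two-block case of the sequential knockoff construction of Candès, Fan, Janson and Lv (2018).
- Before this we condition on a noisy copy of the covariates, as in stochastic localization (Eldan 2013).
- The analysis uses the Bochner identity in the manner of Helffer and Sjöstrand (1994), and the local spectral argument of Garland (1973) and Żuk (2003).

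The design density is assumed known throughout. What is free of the dimension is the number of responses or function evaluations, not the cost of drawing a point.

Section 2 defines the rectangle and states the inequality. Section 3 derives the tests, and Section 4 gives lower bounds on the effect of correlation. All proofs are in the Appendix in Section 5.

# 2 Cross Combinations and Additive Models

We consider the regression model

$$Y=m(X)+\varepsilon,\qquad E[\varepsilon\mid X]=0, \tag{2.1}$$

where $X$ has distribution $P$ on $\mathbb R^d$, $d\ge2$, and $m\in L^2(P)$. The norm and inner product of $L^2(P)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Let $\mathcal A$ be the space of functions $\sum_j a_j(x_j)$ with square integrable components, and put

$$M(m)=\inf_{a\in\mathcal A}\|m-a\|. \tag{2.2}$$

For $S\subset\{1,\dots,d\}$ write $x=(x_S,x_{-S})$. Two points $(U,W)$ and $(U',W')$, split in this way, span a rectangle with contrast

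$$\Delta m=m(U,W)-m(U',W)-m(U,W')+m(U',W'). \tag{2.3}$$

The contrast vanishes for every additive function.

The classical choice takes two independent draws from $P$ and a uniformly random $S$. If $P$ is a product measure and $m_T$ are the Hoeffding components of $m$, then

$$\tfrac14E(\Delta m)^2=\sum_{T\ne\emptyset}(1-2^{1-|T|})\|m_T\|^2,$$

which lies between $M(m)^2/2$ and $M(m)^2$.

Correlation destroys this equivalence. Let $P$ be bivariate normal with nonzero correlation, density $f$ and marginals $f_1,f_2$, and let $m$ be the indicator of a small square around $x$. As the square shrinks, $E(\Delta m)^2/\|m\|^2$ exceeds a fixed multiple of $f_1(x_1)f_2(x_2)/f(x)$, which is unbounded in $x$. Thus an error of the pre-smoother that is negligible in $L^2(P)$ can dominate the contrast.

### 2.1 Formal Definition

We use the following assumption on the design.

*(A1) $P$ has a known density $f=e^{-V}$ on $\mathbb R^d$, where $V$ is twice continuously differentiable and $\mu I\le\nabla^2V\le LI$ for constants $0<\mu\le L$. We write $\kappa=L/\mu$.*

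For a normal design, $\kappa$ can be taken as the condition number of the covariance matrix. Additivity, rectangles and $M$ are preserved by increasing transformations of the individual covariates. It therefore suffices that (A1) holds after such transformations, which covers every nonsingular normal copula with continuous marginals.

The rectangle is drawn in three steps.

1. Draw independently $X\sim P$, $\xi\sim N(0,I)$ and a uniformly random subset $S$. Put $Z=X+L^{-1/2}\xi$, $U=X_S$ and $W=X_{-S}$.
2. Draw $U'$ as a conditionally independent copy of $U$ given $(W,Z,S)$.
3. Draw $W'$ as a conditionally independent copy of $W$ given $(U,U',Z,S)$.

The law $P_z$ of $X$ given $Z=z$ has density $f_z(x)\propto f(x)e^{-L|x-z|^2/2}$. Hence $U'$ has density proportional to $f_Z(\cdot,W)$, and $W'$ has density proportional to

$$w\mapsto\frac{f_Z(U,w)\,f_Z(U',w)}{\int f_Z(u,w)\,du}. \tag{2.4}$$

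For a normal design these are normal distributions.

Given $(Z,S)$, the law of $(U,U',W,W')$ is invariant under exchanging $U$ with $U'$, and under exchanging $W$ with $W'$. Consequently **each of the four corners has distribution $P$, even conditionally on $S$**. We call $X$ the first corner and define

$$R(m)=\tfrac14E(\Delta m)^2. \tag{2.5}$$

**Theorem 1** *If (A1) holds, then for every $m\in L^2(P)$*

$$R(m)\le M(m)^2\le134\,\kappa^2\,R(m). \tag{2.6}$$

The upper bound on $M$ is the substantial part. If the contrasts over these local rectangles are small, then one additive function fits $m$ under the whole design distribution, and the errors do not accumulate over the $d$ coordinates.

### 2.2 On the Link between Marginal Integration and Backfitting

Define $\mathcal Lm(x)=E[\Delta m\mid X=x]$. The two symmetries of the rectangle give

$$\langle h,\mathcal Lm\rangle=\tfrac14E[\Delta h\,\Delta m]. \tag{2.7}$$

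Under (A1) the space $\mathcal A$ is closed (Lemma 1 below). Let $\Pi$ be the orthogonal projection onto it. Theorem 1 says that $\mathcal L$ is a self-adjoint operator with kernel $\mathcal A$ and with spectrum in $\{0\}\cup[(134\kappa^2)^{-1},1]$. It follows that

$$\|(I-\mathcal L)^km-\Pi m\|\le\Big(1-\frac1{134\kappa^2}\Big)^kM(m). \tag{2.8}$$

The iterated operator is

$$(I-\mathcal L)m(x)=E[\,m(U,W')+m(U',W)-m(U',W')\mid X=x\,].$$

It has the form of a marginal integration fit: two partial averages minus a total average. Thus repeated marginal integration over our rectangles converges to the backfitting target, at a speed that does not depend on $d$.

The functional $R$ is also stable. Since $R^{1/2}$ is a seminorm, every pre-smoother $\tilde m\in L^2(P)$ satisfies

$$|R(\tilde m)^{1/2}-R(m)^{1/2}|\le M(\tilde m-m)\le\|\tilde m-m\|. \tag{2.9}$$

So only its prediction error under $P$ matters.

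# 3 Testing Additivity

We consider the exact hypothesis

$$H_0:\ M(m)=0, \tag{3.1}$$

and, for a given $\eta>0$, the precise hypothesis

$$H_\eta:\ M(m)^2>\eta. \tag{3.2}$$

Rejecting (3.2) certifies that an additive model is adequate up to $\eta$. From now on $c$ and $C$ denote positive absolute constants, whose values may change from line to line.

### 3.1 Observed Covariates

*(A2) The pairs $(X^i,Y^i)$, $i=1,\dots,n$, are independent observations from (2.1), with $E[Y^2\mid X]\le b^2$ for a known $b$. The pre-smoother $\tilde m\in L^2(P)$ is computed from independent data.*

For each $i$, draw a rectangle with first corner $X^i$, using fresh randomness, and let $\Delta_i\tilde m$ be its contrast. We use the statistic

$$T_n=\frac1{n\,R(\tilde m)^{1/2}}\sum_{i=1}^nY^i\,\Delta_i\tilde m, \tag{3.3}$$

with $T_n=0$ if $R(\tilde m)=0$. The normalization involves only $\tilde m$ and $f$. Correlating the response with an exactly centred working model follows the floodgate method of Zhang and Janson (2020) for variable importance.

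**Theorem 2** *Let (A1) and (A2) hold, and let $0<\alpha<1$. The test that rejects $H_0$ when $T_n>2b/\sqrt{n\alpha}$ has the following properties conditionally on $\tilde m$.*

(i) *Under $H_0$ we have $ET_n=0$, and the probability of rejection is at most $\alpha$.*

(ii) *The probability of rejection is at least $1-\alpha$ whenever*

$$M(m)\ge24\,\kappa\Big\{M(\tilde m-m)+\frac{2b}{\sqrt{n\alpha}}\Big\}. \tag{3.4}$$

A poor pre-smoother can cost power, but it cannot spoil the level. No additive model is fitted, no smoothness of its components is required, and the sum in (3.3) takes $4n$ evaluations of $\tilde m$.

### 3.2 Chosen Covariates

In a computer experiment, or any study in which the covariates can be set, no pre-smoother is needed.

*(A3) An observation at a chosen point $x$ is $m(x)+\varepsilon$. Given the points, the errors are independent and satisfy $Ee^{t\varepsilon}\le e^{t^2b^2/2}$ for all real $t$. Moreover $|m-a|\le b$ for some $a\in\mathcal A$. The constant $b$ is known.*

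The error distribution may depend on $x$, and there is no bound on the additive part. Put $\ell_n=\{(\log n)^3/n\}^{1/2}$.

**Theorem 3** *Let (A1) and (A3) hold, and let $n\ge2$. There are estimators as follows. Each uses at most $n$ observations, at points that are drawn in advance and that each have distribution $P$.*

(i) *An estimator $\hat R\ge0$ with*

$$E\big(\hat R^{1/2}-R(m)^{1/2}\big)^2\le Cb^2\ell_n^2. \tag{3.5}$$

*Consequently there is a test of $H_0$ with level $\alpha$ whose power is at least $1-\alpha$ whenever $M(m)\ge C\kappa b\,\ell_n/\sqrt\alpha$.*

(ii) *For each $0<\gamma<1$, an estimator $\hat M$ with*

$$\big\{E(\hat M-M(m))^2\big\}^{1/2}\le\gamma M(m)+(2/\gamma)^{C\kappa}\,b\,\ell_n. \tag{3.6}$$

Up to logarithms, the dependence on $n$ in (i) is optimal. To see this, fix a non-additive $r$ with $|r|\le1$ and take standard normal errors. Under any design, the Kullback–Leibler divergence between $m=0$ and $m=tr$ is at most $nt^2/2$.

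Part (ii) yields a test of (3.2). For $0<\beta<1/2$, take $\gamma=\beta\sqrt\alpha/2$ and choose $n$ so that the last term in (3.6) is at most $\gamma\sqrt\eta$. Reject $H_\eta$ when $\hat M\le(1-\beta)\sqrt\eta$. By Markov's inequality, this test has level $\alpha$, and it has power at least $1-\alpha$ when $M(m)\le(1-2\beta)\sqrt\eta$. The sample size does not depend on $d$. We do not know whether its exponential dependence on $\kappa$ is necessary.

# 4 The Price of Correlation

The preceding bounds deteriorate as the design becomes nearly collinear. The next result shows that some deterioration is unavoidable.

**Theorem 4**

(i) *Let $P=N(0,I+\mathbf 1\mathbf 1^T)$ on $\mathbb R^d$, so that $\kappa=d+1$. There is a function $m$ with $|m|\le1$ and $M(m)^2\ge1/5$ such that*

$$E(\Delta m)^2\le C(\log\kappa)^2/\kappa^2$$

*for every random rectangle whose corners have distribution $P$ conditionally on $S$. The distribution of $S$ is arbitrary.*

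(ii) *For every sufficiently large $\kappa$, there are a normal design $P$ with condition number at most $\kappa$ and a set $K$ with $P(K)\ge1-1/\kappa$ such that the following holds. Take $n\le\kappa^{1/7}/10$ observations with independent $N(0,\sigma^2)$ errors, where $\sigma>0$ is arbitrary. The points may be chosen sequentially, provided that under every additive $m$ they all lie in $K$ with probability at least $0.95$. Then every test of $H_0$ against*

$$\{m=a+r:\ a\in\mathcal A,\ |r|\le1,\ M(m)\ge1/2\}$$

*has maximal error probabilities of the two kinds that sum to at least $0.9$.*

By (i), the factor $\kappa^2$ in Theorem 1 is optimal up to $(\log\kappa)^2$ among rectangles whose corners have distribution $P$ given the split.

Part (ii) is not restricted to rectangles. It covers every design drawn in advance from points with distribution $P$, since such a design leaves $K$ with probability at most $n/\kappa$. For $\sigma\le1$, Theorem 3 solves the same testing problem with $O(\kappa^2\log^3\kappa)$ observations. The worst-case cost of testing without extrapolation is therefore polynomial in $\kappa$ and bounded in $d$. The exact exponent remains open.

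# 5 Appendix: Proofs

**Proof of Theorem 1:**

By scaling we may take $L=1$ and $\mu=1/\kappa$.

We use two results of Brascamp and Lieb (1976). If the negative logarithm of a density has Hessian at least $\lambda I$ with $\lambda>0$, then the Poincaré inequality $\operatorname{Var}h\le\lambda^{-1}E|\nabla h|^2$ holds. Furthermore, its marginal densities satisfy the same lower Hessian bound.

Let

$$\delta_jh=-\partial_jh+h\,\partial_jV=-f^{-1}\partial_j(fh)$$

be the adjoint of $\partial_j$. The operators $\delta_j$ commute with each other, and $\partial_k\delta_i=\delta_i\partial_k+\partial_i\partial_kV$. Let $h=(h_i)_{i\in J}$ be a $C^1$ vector field, extended by zero outside $J$, such that $h$ and its first derivatives grow at most polynomially. Integration by parts gives $E[\delta_ih_i\mid X_{-i}]=0$ and the Bochner identity

$$E\Big(\sum_{i\in J}\delta_ih_i\Big)^2=E[h^T\nabla^2V\,h]+\sum_{i,l\in J}E[\partial_lh_i\,\partial_ih_l]. \tag{A.1}$$

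The last sum is at most $\sum_{i,l\in J}E(\partial_lh_i)^2$. Equality holds if $\partial_lh_i=\partial_ih_l$ for all $i,l\in J$, and we then call the field *closed*.

**Lemma 1** *The space $\mathcal A$ consists of those $m\in L^2(P)$ for which $\partial_i\partial_jm=0$ in the sense of distributions for all $i\ne j$. Hence $\mathcal A$ is closed, and the functions $f^{-1}\partial_i\partial_j\Phi$ with $i\ne j$ and $\Phi\in C_c^\infty$ span a dense subspace of $\mathcal A^\perp$.*

*Proof:* Additive functions have vanishing mixed derivatives. Conversely, if these derivatives vanish, then the mollifications of $m$ are additive. Their components can be recovered by integrating against a compactly supported smooth product density. Passing to the limit gives $m=\sum_ja_j(x_j)$ with $a_j$ locally square integrable.

It remains to show that $a_j$ is square integrable. Let $f_j$ be the density of $X_j$. For $\phi\in C_c^1(\mathbb R)$ put

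$$g=-(\phi f_j)'/f_j=E[\delta_j\phi(X_j)\mid X_j].$$

Since $m-a_j$ depends only on $X_{-j}$, we have $E[a_jg]=E[m\,\delta_j\phi]$. Applying (A.1) to $f$ and to $f_j$ gives

$$\|\delta_j\phi\|^2\le\|\phi\|^2+\|\phi'\|^2\le\kappa\|g\|^2.$$

Therefore $|E[a_jg]|\le\sqrt\kappa\,\|m\|\,\|g\|$. Every continuous, compactly supported $g$ with mean zero arises in this way. By the Riesz representation theorem, $a_j$ differs from a square integrable function by a constant. □

Write $C_b^\infty$ for the smooth functions that are bounded together with each of their derivatives.

**Lemma 2** *Suppose in addition that $V$ is smooth and that each of its derivatives of order at least two is bounded. For $h\in C_b^\infty$ and nonempty $J\subset\{1,\dots,d\}$, there is a closed field $(v_i)_{i\in J}$ in $C_b^\infty$ with*

$$\sum_{i\in J}\delta_iv_i=h-E[h\mid X_{-J}].$$

*Proof:* Write $x=(p,y)$ with $y=x_J$. For a Brownian motion $B$, consider the diffusion

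$$dy_s=-\nabla_yV(p,y_s)\,ds+\sqrt2\,dB_s,\qquad y_0=y,$$

and put $h_s(x)=Eh(p,y_s)$. Then $\sum_{i\in J}\delta_i\partial_ih_s=-\partial_sh_s$, and $h_s\to E[h\mid X_{-J}]$ as $s\to\infty$.

Every derivative $\zeta_s$ of $y_s$ with respect to $x$ solves an equation

$$\dot\zeta_s=-\nabla_y^2V(p,y_s)\,\zeta_s+F_s.$$

Here $F_s$ is a sum of products of bounded derivatives of $V$ with lower-order derivatives of $(p,y_s)$. Since $\nabla_y^2V\ge\mu I$, induction on the order shows that $\zeta_s$ is uniformly bounded. If $\zeta_s$ involves a differentiation in $y$, then so does one factor of every product in $F_s$. In that case the same induction gives $\zeta_s=O(e^{-\mu s/2})$, uniformly in $x$ and in the Brownian path.

Hence $v=\int_0^\infty\nabla_yh_s\,ds$ belongs to $C_b^\infty$ and has the stated properties. □

Let $D(z,S)$ be the distance in $L^2(P_z)$ from $m$ to the sums $a(x_S)+a'(x_{-S})$ of square integrable functions. Write $E_z$ for expectation under $P_z$. Comparing $m$ with $\Pi m$ gives $ED(Z,S)^2\le M(m)^2$. We prove the following two assertions.

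**(a)** $M(m)^2\le50\,\kappa^2\,ED(Z,S)^2$.

**(b)** $R(m)\le ED(Z,S)^2\le\frac83R(m)$.

Together they imply Theorem 1, because $400/3<134$.

*Proof of (a):* Convolving $V$ with a symmetric mollifier supported in a ball of radius $\epsilon$ preserves the Hessian bounds and changes $V$ by at most $\epsilon^2/2$. Both sides of (a) then change by factors that tend to one as $\epsilon\to0$. We may therefore assume that Lemma 2 applies. By Lemma 1, it suffices to bound $\langle m,r\rangle^2$ for $r\in C_c^\infty\cap\mathcal A^\perp$ with $\|r\|=1$.

We first write $r$ as a sum of mixed second divergences. Lemma 2 provides a closed field $u$ with $r=\sum_j\delta_ju_j$. By (A.1),

$$\|u\|^2+\|\nabla u\|^2\le\kappa, \tag{A.2}$$

where squared norms are summed over all components. Since $E[r\mid X_j]=0$, the function $x_j\mapsto\int u_jf\,dx_{-j}$ has derivative zero. It is integrable, so it vanishes, that is, $E[u_j\mid X_j]=0$.

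Now apply Lemma 2 to $u_j$, with $J$ the complement of $\{j\}$. This gives closed fields $v_j=(v_{ji})_{i\ne j}$ such that

$$u_j=\sum_{i\ne j}\delta_iv_{ji},\qquad r=\sum_j\sum_{i\ne j}\delta_j\delta_iv_{ji}. \tag{A.3}$$

Define

$$N_0=\sum_j\|v_j\|^2,\qquad N_1=\sum_{j,k}\|\partial_kv_j\|^2,\qquad N_2=\sum_{j,k}\sum_{l\ne j}\|\partial_l\partial_kv_j\|^2.$$

From (A.1) we obtain

$$\sum_jE[v_j^T\nabla^2V\,v_j]\le\|u\|^2,\qquad\text{and hence}\qquad N_0\le\kappa^2. \tag{A.4}$$

Differentiating (A.3) gives, for every $k$ including $k=j$,

$$\sum_{i\ne j}\delta_i\partial_kv_{ji}=\partial_ku_j-(\nabla^2V\,v_j)_k.$$

The field $\partial_kv_j$ is closed, and $|\nabla^2V\,v_j|^2\le v_j^T\nabla^2V\,v_j$. Thus (A.1), (A.4) and (A.2) yield

$$\kappa^{-1}N_1+N_2\le2\|\nabla u\|^2+2\|u\|^2\le2\kappa. \tag{A.5}$$

Next we localize this representation. The adjoint of $\partial_j$ under $P_z$ is $\delta_j^z=\delta_j+(x_j-z_j)$. Put

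$$h_j=\sum_{i\notin S}\delta_i^zv_{ji},\qquad\rho(x,z,S)=\sum_{j\in S}\delta_j^zh_j.$$

The operators $\delta_j^z$ commute, so $E_z[\rho\mid X_S]=E_z[\rho\mid X_{-S}]=0$.

At $(x,z)=(X,Z)$ and for $i\ne j$ we have

$$\delta_j^z\delta_i^zv=\delta_j\delta_iv-\xi_j\delta_iv-\xi_i\delta_jv+\xi_i\xi_jv.$$

The event $\{j\in S,\ i\notin S\}$ has probability $1/4$. Hence $E[\rho(X,Z,S)\mid X]=r(X)/4$, and the Cauchy–Schwarz inequality gives

$$\langle m,r\rangle^2=16\,(E[m\rho])^2\le16\,ED(Z,S)^2\;E\rho^2. \tag{A.6}$$

It remains to bound $E\rho^2$. The Hessian of $-\log f_z$ lies between $I$ and $2I$. In particular, its block with rows in $S$ and columns outside $S$ has norm at most $1/2$. In the following display, $j,k$ range over $S$ and $i,l$ over its complement. Using (A.1) under $P_z$ and the identity

$$\partial_kh_j=\sum_i\delta_i^z\partial_kv_{ji}+\sum_i(\partial_k\partial_iV)v_{ji},$$

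we find

$$\begin{aligned}
E_z\rho^2&\le2\sum_jE_zh_j^2+\sum_{j,k}E_z(\partial_kh_j)^2,\\
E_zh_j^2&\le2\sum_iE_zv_{ji}^2+\sum_{i,l}E_z(\partial_lv_{ji})^2,\\
\sum_kE_z(\partial_kh_j)^2&\le4\sum_{i,k}E_z(\partial_kv_{ji})^2+2\sum_{i,k,l}E_z(\partial_l\partial_kv_{ji})^2+\tfrac12\sum_iE_zv_{ji}^2.
\end{aligned}$$

Average over $Z$ and $S$. Each pair $(j,i)$ occurs with probability $1/4$, so (A.4) and (A.5) give

$$E\rho^2\le\tfrac14\big(\tfrac92N_0+4N_1+2N_2\big)\le\tfrac14\big(\tfrac92+8\big)\kappa^2=\tfrac{25}8\kappa^2.$$

Inserting this in (A.6) proves (a).

*Proof of (b):* We condition on $Z=z$ and on $S$ throughout. If $S$ or its complement is empty, then $\Delta m$ and $D(z,S)$ both vanish. Otherwise, note that every corner has law $P_z$. Therefore $\Delta$ is bounded on $L^2(P_z)$ and vanishes on the closure of the sums $a(U)+a'(W)$. Subtracting the projection onto that closure, we may assume

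$$E[m\mid U]=E[m\mid W]=0,\qquad Em^2=D(z,S)^2.$$

Let $U_1,U_2,U_3$ be conditionally independent copies of $U$ given $W$. Define

$$F_{ij}=m(U_i,W)-m(U_j,W),\qquad\psi_{ij}=E[F_{ij}\mid U_i,U_j],\qquad e_{ij}=F_{ij}-\psi_{ij}.$$

All three arrays are antisymmetric, and $E[\psi_{12}\mid U_1]=0$. By the construction of $W'$ and by orthogonality,

$$E(\Delta m)^2=2Ee_{12}^2,\qquad2D(z,S)^2=EF_{12}^2=Ee_{12}^2+E\psi_{12}^2. \tag{A.7}$$

This gives the first inequality in (b). For the second, we must bound $E\psi_{12}^2$.

For bounded $\phi$ let $g(w)=E[\phi(U)\mid W=w]$. Then

$$\nabla g(w)=-\operatorname{Cov}(\phi(U),\nabla_wV(U,w)\mid W=w).$$

For a unit vector $\theta$, the map $u\mapsto\theta^T\nabla_wV(u,w)$ is Lipschitz with constant $1/2$. Every conditional law of $P_z$ satisfies the Poincaré inequality with constant one. Hence

$$|\nabla g(w)|^2\le\tfrac14\operatorname{Var}(\phi(U)\mid W=w).$$

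Applying the Poincaré inequality to $W$ given $U_1$ now yields

$$\operatorname{Var}(g(W)\mid U_1)\le\tfrac14\big\{\operatorname{Var}(\phi(U_2)\mid U_1)-\operatorname{Var}(g(W)\mid U_1)\big\}.$$

Thus $\operatorname{Var}(g(W)\mid U_1)\le\frac15\operatorname{Var}(\phi(U_2)\mid U_1)$, and this extends to square integrable $\phi$. For fixed $U_1$ we apply it to $\psi_{12}$ as a function of $U_2$, and obtain

$$E[\psi_{12}\psi_{13}]=E\big(E[\psi_{12}\mid U_1,W]\big)^2\le\tfrac15E\psi_{12}^2. \tag{A.8}$$

Similarly, $E[e_{12}e_{13}]=E(E[e_{12}\mid U_1,W])^2\ge0$.

Since $F_{12}+F_{23}+F_{31}=0$, the cyclic sums of $\psi$ and of $e$ have the same square. Expanding both squares and using (A.8),

$$\tfrac95E\psi_{12}^2\le3E\psi_{12}^2-6E[\psi_{12}\psi_{13}]=3Ee_{12}^2-6E[e_{12}e_{13}]\le3Ee_{12}^2.$$

With (A.7) this gives $D(z,S)^2\le\frac43Ee_{12}^2=\frac23E(\Delta m)^2$. Averaging over $Z$ and $S$ completes the proof of (b), and of Theorem 1. □

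**Proof of Theorem 2:**

If $R(\tilde m)>0$, then

$$ET_n=\frac{\langle m,\mathcal L\tilde m\rangle}{R(\tilde m)^{1/2}},\qquad\operatorname{Var}T_n\le\frac{4b^2}n.$$

By (2.7), the mean is zero for additive $m$. For general $m$, the Cauchy–Schwarz inequality for the form (2.7), together with (2.9) and Theorem 1, gives

$$ET_n\ge R(\tilde m)^{1/2}-R(\tilde m-m)^{1/2}\ge\frac{M(m)}{12\kappa}-2M(\tilde m-m).$$

This lower bound also holds when $R(\tilde m)=0$, where $T_n=0$. Under (3.4) it is at least $4b/\sqrt{n\alpha}$. Both assertions follow from Chebyshev's inequality. □

**Proof of Theorem 3:**

We first estimate a second moment from replicated measurements, by a multilevel sum in the spirit of Giles (2008).

**Lemma 3** *Let $|G|\le b$ and $\theta=EG^2$. Suppose that independent copies of $G$ can be drawn and measured repeatedly, with errors as in (A3). With at most $n\ge2$ measurements, allocated in advance, there is an estimator $\hat\theta$ such that*

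$$E(\hat\theta-\theta)^2\le C(\theta b^2\ell_n^2+b^4\ell_n^4).$$

*Proof:* Take $b=1$ and put $\tau_l^2=8\cdot2^{-l}\log n$. Let $\bar G_l$ be the mean of the first $2^l$ measurements of one copy, clipped to $[-1,1]$. Define

$$q_l=\bar G_l^2\,1\{|\bar G_l|>2\tau_l\},\qquad q_{-1}=0.$$

Outside an event of probability at most $2n^{-4}$ we have $|\bar G_l-G|\le\tau_l$. There are then two cases. If $|\bar G_l|>2\tau_l$, then $|G|>\tau_l$. Otherwise $|G|\le3\tau_l$. In both cases $|q_l-G^2|\le3\tau_l|G|$. Hence

$$E(q_l-G^2)^2\le9\tau_l^2\theta+2n^{-4}, \tag{A.9}$$

and this also holds for $l=-1$.

Let $J$ be the largest integer with $(J+1)2^J\le n$. For $l=0,\dots,J$, average $q_l-q_{l-1}$ over $n_l=\lfloor n/((J+1)2^l)\rfloor$ fresh copies. Let $\hat\theta$ be the sum of these averages, so that $E\hat\theta=Eq_J$. By (A.9), the squared bias plus the variance is at most

$$C\Big\{\tau_J^2\theta+n^{-4}+\sum_{l=0}^J\frac{\tau_l^2\theta+n^{-4}}{n_l}\Big\}\le C(\theta\ell_n^2+\ell_n^4).\qquad\square$$

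We pass to square roots by the following implication. Here $\|\cdot\|_2$ is the root mean square, $t\ge0$, $0\le\gamma\le1$, $A\ge1$ and $\epsilon>0$:

$$\|\hat\theta-t^2\|_2\le\gamma t^2+A(t\epsilon+\epsilon^2)\quad\Longrightarrow\quad\|\hat\theta_+^{1/2}-t\|_2\le\gamma t+2A\epsilon. \tag{A.10}$$

For $t\ge\epsilon$ this follows from $|\hat\theta_+^{1/2}-t|\le|\hat\theta-t^2|/t$. For $t<\epsilon$ it follows from $|\hat\theta_+^{1/2}-t|^2\le|\hat\theta-t^2|$.

*Proof of (i):* We have $|\Delta m|\le4b$, and one measurement of $\Delta m$ takes four observations. Lemma 3 and (A.10) give (3.5). For $n<8$ the estimator zero suffices. The test rejects when $\hat R^{1/2}$ exceeds a suitable constant times $b\ell_n/\sqrt\alpha$. Its properties follow from Markov's inequality and Theorem 1.

*Proof of (ii):* Write $M=M(m)$, $g=(12\kappa)^{-2}$ and $k=\lceil6\kappa\log(2/\gamma)\rceil$. With $\mathsf T_k$ the Chebyshev polynomial of degree $k$, define

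$$p(x)=\mathsf T_k\Big(\frac{1+g-2x}{1-g}\Big)\Big/\mathsf T_k\Big(\frac{1+g}{1-g}\Big)=1-\sum_{l=1}^kc_lx^l.$$

On $[g,1]$ we have $|p|\le2e^{-2k\sqrt g}\le\gamma$. The roots of $p$ are positive, so $\sum_l|c_l|\le p(-1)\le8^k$. Put $\theta_l=\langle m,\mathcal L^lm\rangle$. By the spectral description of $\mathcal L$ in Section 2.2,

$$\Big|\sum_{l=1}^kc_l\theta_l-M^2\Big|\le\gamma M^2. \tag{A.11}$$

We have $\theta_1=R(m)$. For $l\ge2$, start a Markov chain at $X^0\sim P$. At step $i$, draw a rectangle with first corner $X^{i-1}$ and move to a uniformly chosen corner $X^i$. Let $s_i$ be the sign of that corner in (2.3). Every state has distribution $P$, and

$$\mathcal Lh(X^{i-1})=4E[s_ih(X^i)\mid X^{i-1}].$$

Let $G$ be the contrast of $m$ over a fresh rectangle with first corner $X^0$. Let $G'$ be $s_1\cdots s_{l-2}$ times the contrast over a fresh rectangle with first corner $X^{l-2}$. Then

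$$\theta_l=\langle\mathcal Lm,\mathcal L^{l-2}\mathcal Lm\rangle=4^{l-2}E[GG']=4^{l-3}\{E(G+G')^2-E(G-G')^2\}.$$

The variables $G\pm G'$ are bounded by $8b$ and have second moments at most $16M^2$. Each can be measured with eight observations.

Apply Lemma 3 to each of the $2k-1$ second moments, with $\lfloor n/(16k)\rfloor$ measurements each. By (A.11), the estimator $\hat\theta=\sum_lc_l\hat\theta_l$ satisfies

$$\|\hat\theta-M^2\|_2\le\gamma M^2+Ck\,32^k(Mb\ell_n+b^2\ell_n^2).$$

Now (A.10) gives (3.6) for $\hat M=\hat\theta_+^{1/2}$. If $n<32k$, the estimator zero suffices, because $M\le b$. □

**Proof of Theorem 4:**

Let $P$ be normal, and let $\lambda$ be the smallest eigenvalue of its correlation matrix. Guo and Zhang (2022, Corollary 1) show that centred square integrable components satisfy $\|\sum_ja_j\|^2\ge\lambda\sum_j\|a_j\|^2$. By the Cauchy–Schwarz inequality, it follows that

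$$M(m)^2\ge\|m\|^2-(Em)^2-\lambda^{-1}\sum_j\|E[m\mid X_j]\|^2. \tag{A.12}$$

*Proof of (i):* A bar denotes the average of the coordinates of a vector. Take $m(x)=\sin(\omega\bar x)$ with $\omega^2=3\log(8d)$. Here $\lambda=1/2$, $Em=0$ and $\|m\|^2\ge0.49$. Moreover,

$$\operatorname{Var}(\bar X\mid X_j)=\tfrac12(1-d^{-2})\ge\tfrac38,$$

so that $\|E[m\mid X_j]\|^2\le e^{-3\omega^2/8}\le1/(8d)$. Thus (A.12) gives $M(m)^2\ge1/5$.

Condition on $S$ and put $s=|S|$. We may assume $0<s<d$. At every corner, the difference between the two block averages is centred normal with variance $v=d/(s(d-s))$. By the triangle inequality, both $\bar U-\bar U'$ and $\bar W-\bar W'$ have $L^4$ norm at most $2\cdot3^{1/4}\sqrt v$. Since

$$|\Delta m|\le\omega^2\,\frac{s(d-s)}{d^2}\,|\bar U-\bar U'|\,|\bar W-\bar W'|,$$

we obtain $E(\Delta m)^2\le48\,\omega^4/d^2$.

*Proof of (ii):* Put

$$d=\lfloor\kappa^{2/7}\rfloor,\qquad s=d^{-6/5},\qquad h=d^{-11/10},\qquad\omega=d^{1/10},\qquad t_j=\frac{j-1}{d-1}.$$

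Let $X_j=F_1+t_jF_2+s\xi_j$, where $F_1,F_2,\xi_1,\dots,\xi_d$ are independent standard normal variables. The condition number is at most $1+2d/s^2$, which is at most $\kappa$ when $\kappa$ is large. Define

$$g(x)=x_d-x_1,\qquad K=\{x:\ |x_j-x_1-t_jg(x)|\le h\text{ for all }j\}.$$

Then $P(K^c)\le2d\exp(-d^{1/5}/4)\le1/\kappa$ for large $\kappa$.

For $\varphi\in[0,2\pi)$ let $r_\varphi(x)=\operatorname{sign}\cos(\omega g(x)+\varphi)$. For large $d$ we have $\operatorname{Var}(g(X)\mid X_j)\ge1/3$. The Fourier series of the square wave then gives $|E[r_\varphi\mid X_j]|\le Ce^{-\omega^2/6}$. As $\lambda\ge s^2/3$, inequality (A.12) shows that $M(r_\varphi)\ge1/2$ for all $\varphi$ when $\kappa$ is large.

We next show that $r_\varphi$ usually agrees with an additive function on any given $n$ points of $K$. Divide each axis into bins of length $h$. Say that $x,y\in K$ *conflict* in coordinate $j$ if $x_j$ and $y_j$ lie in the same bin but $r_\varphi(x)\ne r_\varphi(y)$.

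Put $\vartheta=|g(x)-g(y)|$. There is no conflict if $\vartheta=0$. Otherwise, sharing a bin implies

$$|x_1-y_1+t_j(g(x)-g(y))|\le3h,$$

which holds for at most $1+6hd/\vartheta$ indices $j$. For uniformly distributed $\varphi$, the two values of $r_\varphi$ differ with probability at most $\min(1,\omega\vartheta/\pi)$. The expected number of conflicts of the pair is therefore at most $1+2\omega hd=3$.

Consequently, for any $n$ points in $K$, the probability that every coordinate has a conflict is at most $3n^2/(2d)\le0.03$. If some coordinate has none, then on these points $r_\varphi$ is a function of the bin of that coordinate. Its vector of values can then be written as

$$\mathbf r=A\mathbf c,\qquad|\mathbf c|^2\le n, \tag{A.13}$$

where $A$ is the incidence matrix between the points and the bins that they visit on all axes.

Now let the additive components be constant on the bins, with independent $N(0,\tau^2)$ values. Their sum $a$ belongs to $\mathcal A$ almost surely. Let $Q_0$ and $Q_\varphi$ be the laws of the whole experiment under $m=a$ and $m=a+r_\varphi$, respectively.

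Write $\Gamma=\sigma^2I+\tau^2AA^T=HH^T$, where $H$ is the lower triangular Cholesky factor, and let $\mathbf Y$ be the vector of responses. Under $Q_0$, each innovation $\zeta_i=(H^{-1}\mathbf Y)_i$ is standard normal given the past and the $i$-th point. The quantity $\nu_i=(H^{-1}\mathbf r)_i$ is determined by the first $i$ points. The rules for choosing the points cancel in the likelihood ratio, so

$$\log\frac{dQ_\varphi}{dQ_0}=\sum_i\nu_i\zeta_i-\tfrac12\sum_i\nu_i^2.$$

When (A.13) holds, we have $\sum_i\nu_i^2=\mathbf r^T\Gamma^{-1}\mathbf r\le n/\tau^2$. Stop the martingale $\sum_i\nu_i\zeta_i$ just before $\sum_i\nu_i^2$ exceeds this value. The stopped martingale has variance at most $n/\tau^2$. The total variation distance equals $E_{Q_0}(1-dQ_\varphi/dQ_0)_+$, and $(1-x)_+\le|\log x|$. Hence

$$d_{TV}(Q_0,Q_\varphi)\le Q_0\{\text{(A.13) fails}\}+\frac{\sqrt n}\tau+\frac n{2\tau^2}.$$

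Under $Q_0$ the points do not depend on $\varphi$. Averaging over $\varphi$, the first term is therefore at most $0.05+0.03$. For large $\tau$ the average distance is less than $0.1$, which proves the assertion. □
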